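# Minimax Rates for Learning the Weights of Markov Logic Networks from Any Number of Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov logic networks model relational data by weighted logical formulas, and they are often trained on a few large worlds, or on only one. We determine how accurately their weights can be learned from $m$ independent worlds on $n$ objects, in the scaling that keeps conditional log-odds bounded. The relations may have arbitrary and mixed arities. To each formula we attach an integer $\alpha_i=2r_i-\ell_i$, where $r_i$ is its smallest arity and $\ell_i$ comes from a finite rank computation. For conjunctive formulas and weights in an arbitrary bounded box, the minimax error is of order $\min\{1,(mn^{\min_i\alpha_i})^{-1/2}\}$. When this error is small, the $i$-th weight has minimax rate $(mn^{\alpha_i})^{-1/2}$. No mixing assumption is needed. Maximum pseudolikelihood attains these rates outside a logarithmic window at the threshold of learnability. The lower bounds hold for all quantifier-free formulas, and we match them at weak coupling when the arities agree.

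## 1 Introduction

Social networks, knowledge bases and biological databases consist of objects and relations among them. Markov logic networks (Richardson and Domingos, 2006) are a standard probabilistic model for such data. The modeler lists formulas, and a world becomes more likely when it satisfies many groundings of the formulas with large weights. Mean-field spin systems and exponential random graph and hypergraph models are special cases.

A world on $n$ objects contains polynomially many random variables, so one may hope that a large world can replace many small ones. However, the variables are dependent, and the statistics of different formulas become nearly collinear as $n$ grows. Which weights can be learned, and from how many worlds?

We answer this question for the model
$$
P_\beta(X)\propto\exp\Big(\sum_{i=1}^k\beta_i\,n^{r_i}\,t_i(X)\Big),\qquad \beta\in\Theta=[-B,B]^k. \tag{1.1}
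$$
Here $t_i(X)$ is the fraction of groundings of the $i$-th formula that hold in the world $X$, and $r_i$ is the smallest arity in that formula. The answer involves the *level* $\ell_i$ of Definition 1. For conjunctions, it is the least number of objects on which counts of sub-patterns separate the $i$-th formula linearly from the others. Put $\alpha_i=2r_i-\ell_i$ and $\alpha=\min_i\alpha_i$.

Our main result, Theorem 10, states that for conjunctions and every $B>0$,
$$
\text{minimax error from }m\text{ worlds}\ \asymp\ \min\big\{1,(mn^{\alpha})^{-1/2}\big\}. \tag{1.2}
$$
There are thus three regimes. If $\alpha>0$, one large world determines the weights. If $\alpha=0$, the size of the worlds does not affect the order of the error. If $\alpha<0$, larger worlds are less informative, and order $n^{|\alpha|}$ of them are necessary. Section 7 gives examples of each regime in every arity.

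Sections 2–4 set up the model and the estimator. Section 5 treats identifiability, and Section 6 proves consistency and the rates. Four technical lemmas are proved in the appendices.

### 1.1 Comparison with existing work

Xiang and Neville (2011) analyze relational learning from one network under bounded degree and weak dependence. In (1.1) degrees are unbounded and phase transitions occur. Kuželka et al. (2018) estimate relational marginals from sampled fragments, which is a different task from recovering weights. General algorithms for Markov random fields (Klivans and Meka, 2017) estimate ground coefficients separately. Those coefficients vanish with $n$ in (1.1), so the resulting sample sizes grow with $n$ even when one world suffices.

The closest results concern one sample and a single relation. Chatterjee (2007), Ghosal and Mukherjee (2020) and Dagan et al. (2021) treat Ising models. For graphs, Chatterjee and Diaconis (2013) show that different weights often give the same graph limit. Mukherjee and Xu (2023) nevertheless estimate both weights of the two-star model at rate $n^{-1/2}$, and Bresler and Nagaraj (2018) find the corresponding testing threshold. Fang et al. (2025) prove a conditional limit theorem for two-star counts in subcritical models. Mukherjee, Sen and Wu (2026) study cubic interactions. They show that pseudolikelihood is ill-conditioned in the edge–three-star model and in a ferromagnetic regime of the edge–triangle model. Both models have $\alpha=1$, so the estimator still converges there by Theorem 8. We know of no earlier sharp rates for general formulas, mixed arities, or jointly growing $m$ and $n$.

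Several of our tools have precedents. Conditional centering of the score is due to Chatterjee (2007). Grading graph statistics by their number of vertices is due to Janson and Nowicki (1991). We bound a population quadratic form from below and transfer the bound to an empirical learning matrix. This scheme, and the name *coercivity*, are used for interaction kernels by Lu et al. (2019) and Miller et al. (2020). Their verification for exchangeable Gaussian agents does not apply to Gibbs measures, and Proposition 4 and Theorem 6 take its place.

## 2 Model description

Fix finitely many relation symbols, with arities between $1$ and $\bar r$. Each is declared ordered or symmetric. An *atom* on $[n]=\{1,\dots,n\}$ is an expression $R(x_1,\dots,x_r)$ with distinct arguments in $[n]$, taken up to order if $R$ is symmetric. Repeated arguments can be represented by additional relations of lower arity. Let $E_n$ be the set of atoms. A *world* is an element $X\in\{0,1\}^{E_n}$.

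A *formula* in $u_i$ variables is a nonconstant function $\varphi_i:\{0,1\}^{E_{u_i}}\to\{0,1\}$. It is a *conjunction* if $\varphi_i=\prod_{e\in H_i}X_e$ for a set of atoms $H_i$. Every injection $[u_i]\to[n]$ gives a grounding of $\varphi_i$.

| Symbol | Meaning |
|---|---|
| $r_i$ | smallest arity of an atom on which $\varphi_i$ depends |
| $t_i(X)$ | average of $\varphi_i$ over its injective groundings |
| $T(X)\in\mathbb R^k$ | sufficient statistic, $T_i=n^{r_i}t_i$ |
| $D\ge2$ | upper bound on the number of atoms on which a formula depends |

In (1.1), each grounding carries a weight of order $\beta_in^{r_i-u_i}$. Up to constants, this divides the weight by the largest number of groundings that share an atom, as in the domain-size aware networks of Mittal et al. (2019). For graphs it is the usual dense scaling.

Throughout, $c,C>0$ may depend on the relations, the formulas and $B$, but not on $m$, $n$ or $\beta$. We assume that $n$ exceeds a constant of the same kind.

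## 3 Preliminaries and notation

### 3.1 Patterns and levels

For a nonempty set of atoms $J$, let $v(J)$ be the number of objects occurring in $J$, and let $r(J)$ be the smallest arity in $J$. A *pattern* $F$ is an equivalence class of such sets under renaming of objects. Let $\mathcal J_F$ be the family of subsets of $E_n$ with pattern $F$. Then $|\mathcal J_F|\le n^{v(F)}$.

Put $\chi_J=\prod_{e\in J}(2X_e-1)$ and expand $\varphi_i=\sum_J\widehat\varphi_i(J)\chi_J$. Let $A_{Fi}$ be the sum of $\widehat\varphi_i(J)$ over the sets $J$ with pattern $F$. Only finitely many rows of $A$ are nonzero. Averaging over groundings gives
$$
t_i=\widehat\varphi_i(\emptyset)+\sum_FA_{Fi}\,s_F,\qquad s_F=\frac1{|\mathcal J_F|}\sum_{J\in\mathcal J_F}\chi_J. \tag{3.1}
$$

**Definition 1 (Level).** Restrict $A$ to the rows with $v(F)\le v$. The level $\ell_i$ is the least $v$ for which the $i$-th column is outside the span of the other columns. We write $\alpha_i=2r_i-\ell_i$, $\alpha=\min_i\alpha_i$ and $\bar\ell=\max_i\ell_i$.

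We assume that all levels are finite. Otherwise (3.1) shows that distinct weights define the same distribution. Since $A_{Fi}=0$ unless $r(F)\ge r_i$, we have $\ell_i\ge r_i$ and $\alpha_i\le\bar r$.

For conjunctions, $A_{Fi}=2^{-|H_i|}N_{Fi}$, where $N_{Fi}$ counts the subsets of $H_i$ with pattern $F$. The levels can then be computed from $N$. They are finite when the $H_i$ have distinct patterns, because the corresponding rows of $N$ form a triangular matrix with unit diagonal.

### 3.2 Derivatives and tame measures

Let $\partial_eh=h|_{X_e=1}-h|_{X_e=0}$ and $\partial_J=\prod_{e\in J}\partial_e$. Write $h^{(e)}$ for $h$ evaluated after flipping $X_e$. The product rule is
$$
\partial_e(gh)=g\,\partial_eh+h^{(e)}\partial_eg .
$$
Set $b_J=n^{r(J)-v(J)}\le1$, and abbreviate $b_{\{e,f\}}$ to $b_{ef}$. For nonempty $J$ and $I$,
$$
|\partial_JT_i|\le Cb_J,\qquad \sum_{J\supseteq I,\ |J|\le D}b_J\le Cb_I. \tag{3.2}
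$$
Indeed, $\partial_JT_i$ vanishes unless $|J|\le D$ and $r(J)\ge r_i$, and only a fraction $O(n^{-v(J)})$ of the groundings contain all objects of $J$. For the second bound, there are $O(n^d)$ supersets of size at most $D$ with $d$ additional objects, and each has $b_J\le n^{-d}b_I$.

Call a function $U$ *$K$-tame* if $|\partial_eU|\le K$ and $|\partial_e\partial_fU|\le Kb_{ef}$ for all $e\ne f$. We use the same word for the measure proportional to $e^U$. By (3.2), every $P_\beta$ with $\beta\in\Theta$ is $C$-tame.

Under a $K$-tame measure, let $\pi_e=(1+e^{-\partial_eU})^{-1}$ be the probability that $X_e=1$ given all other atoms. Put $\xi_e=X_e-\pi_e$ and $w_e=\pi_e(1-\pi_e)$. Then $w_e\ge c_K$ and $|\partial_fw_e|\le|\partial_f\pi_e|\le Kb_{ef}$. Conditioning on the other atoms gives, for every $h$,
$$
\mathbb E[\xi_eh]=\mathbb E[w_e\partial_eh]. \tag{3.3}
$$

The next observation turns expectation bounds for tame measures into tail bounds.

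**Lemma 2.** *Let $X^1,\dots,X^m$ be independent with law $P$, and let $Q\propto e^{-W}P$. For $t>0$,*
$$
\mathbb P\Big(\sum_sW(X^s)\le m\,\mathbb E_QW-t\Big)\le e^{-t}.
$$

*Proof.* By Jensen's inequality, $\mathbb E_Pe^{-W}=1/\mathbb E_Qe^{W}\le e^{-\mathbb E_QW}$. Apply Markov's inequality to the product over $s$. ∎

## 4 Inference problem and learning approach

### 4.1 Problem setting

We observe independent worlds $X^1,\dots,X^m$ with law $P_\beta$. The minimax error is
$$
\varepsilon(m,n)=\inf\Big\{\varepsilon:\ \text{some estimator }\tilde\beta\text{ has }\sup_{\beta\in\Theta}\mathbb P_\beta(|\tilde\beta-\beta|>\varepsilon)\le\tfrac14\Big\},
$$
where $|\cdot|$ is the Euclidean norm. Define $\varepsilon_i(m,n)$ in the same way with $|\tilde\beta_i-\beta_i|$.

### 4.2 Loss functional and learning matrices

Write $z_J=\partial_JT\in\mathbb R^k$. The maximum pseudolikelihood estimator $\hat\beta$ (Besag, 1975) is any minimizer over $\Theta$ of
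$$
\mathcal E(\theta)=\sum_{s=1}^m\sum_{e\in E_n}\Big[\log\big(1+e^{\langle\theta,z_e(X^s)\rangle}\big)-X_e^s\langle\theta,z_e(X^s)\rangle\Big].
$$
This is a convex problem in $k$ variables, whose data can be computed in time polynomial in $m$ and $n$. We use two matrices,
$$
\Gamma(X)=\sum_ez_ez_e^\top,\qquad G(X)=\sum_{J\ne\emptyset}z_Jz_J^\top,
$$
and denote their sums over the $m$ worlds by $\Gamma_m$ and $G_m$.

### 4.3 Overview of theoretical contributions

The matrix $\Gamma$ governs the curvature of the loss, but it may be singular on a particular world. The larger matrix $G$ can be bounded below by algebra alone. The argument has three parts.

- **Identifiability.** We bound $G$ below in terms of the levels, and show that $\Gamma$ is comparable to $G$ in expectation under every tame measure.
- **Concentration.** Lemma 2 makes this comparison hold with high probability. The score normalized by $G_m+I$ has bounded second moment.
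- **Optimality.** Linear relations among the columns of $A$ give perturbations of the uniform measure that are hard to detect.

## 5 Identifiability of weights from data

**Definition 3 (Coercivity).** Let $a_1,\dots,a_k\le\bar r$ be integers, and put $\Lambda=\operatorname{diag}(n^{a_i})$. The model is coercive with exponents $(a_i)$ if, for all $m$ and all $\beta\in\Theta$,
$$
\mathbb P_\beta(G_m\succeq cm\Lambda)\ge1-Ce^{-cmn}.
$$

Taking $m=1$ shows that coercivity implies $\mathbb E_\beta G\succeq c\Lambda$.

### 5.1 Identifiability from coercivity

**Proposition 4.** *Under a $K$-tame measure, every polynomial $h$ of degree at most $D$ satisfies*
$$
\min\Big\{\operatorname{Var}h,\ \sum_e\mathbb E(\partial_eh)^2\Big\}\ge c_K\sum_{J\ne\emptyset}\mathbb E(\partial_Jh)^2 .
$$

*Proof.* Assume $\mathbb Eh=0$. Let $W_j=\sum_{|J|=j}\mathbb E(\partial_Jh)^2$, so that $W_0=\operatorname{Var}h$. Let $W=\sum_{j\ge1}W_j$, which we may assume positive. For $g=\partial_Jh$, identity (3.3), Cauchy–Schwarz and Lemma A.1 give
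$$
c_K\sum_e\mathbb E(\partial_eg)^2\le\mathbb E\Big[g\sum_e\xi_e\partial_eg\Big]
\le C_K(\mathbb Eg^2)^{1/2}\Big(\sum_e\mathbb E(\partial_eg)^2+\sum_{e,f}\mathbb E(\partial_f\partial_eg)^2\Big)^{1/2}.
$$
Sum over $|J|=j$ and apply Cauchy–Schwarz again. This yields $W_{j+1}\le C_K(W_jW)^{1/2}$, that is,
$$
W_j/W\ge C_K^{-2}(W_{j+1}/W)^2\qquad(j\ge0).
$$
Some $j\in\{1,\dots,D\}$ has $W_j/W\ge1/D$. Descending from this index bounds both $W_1/W$ and $W_0/W$ below by a constant. ∎

**Corollary 5.** *If the model is coercive, then for $\beta,\beta'\in\Theta$, $\Delta=\beta'-\beta$ and $q\ge1$,*
$$
\operatorname{TV}(P_\beta^{\otimes q},P_{\beta'}^{\otimes q})\ge1-\exp(-cq\,\Delta^\top\Lambda\Delta).
$$

*Proof.* Let $\psi$ be the log-partition function. By Proposition 4, $\nabla^2\psi(\theta)=\operatorname{Cov}_\theta(T)\succeq c\,\mathbb E_\theta G\succeq c'\Lambda$ on $\Theta$. Hence
$$
\sum_X\sqrt{P_\beta(X)P_{\beta'}(X)}=\exp\Big(\psi\big(\tfrac{\beta+\beta'}2\big)-\tfrac{\psi(\beta)+\psi(\beta')}2\Big)\le e^{-c'\Delta^\top\Lambda\Delta/8}.
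$$
This affinity multiplies over independent copies, and it is at least $1-\operatorname{TV}$. ∎

### 5.2 Verification of the coercivity condition

**Theorem 6.**

*(a) If all formulas are conjunctions, then for every $B$ the model is coercive with exponents $a_i=\alpha_i$.*

*(b) For arbitrary formulas there is $B_0>0$ such that, for $B\le B_0$, the model is coercive with exponents $a_i=2r_i-\bar\ell$.*

*Proof.* (a) Write $X_J=\prod_{e\in J}X_e$. A monomial satisfies $X_J\partial_JX_I=X_I\mathbf 1\{J\subseteq I\}$. Summing over groundings gives the Euler-type identity
$$
\sum_{J\in\mathcal J_F}X_J\,\partial_JT_j=N_{Fj}\,T_j .
$$
By Cauchy–Schwarz, for every world, every $\Delta\in\mathbb R^k$ and every pattern $F$,
$$
\Big(\sum_jN_{Fj}\Delta_jT_j\Big)^2\le n^{v(F)}\sum_{J\in\mathcal J_F}\langle\Delta,z_J\rangle^2\le n^{v(F)}\Delta^\top G\Delta .
$$
By Definition 1, the $i$-th coordinate vector is a fixed linear combination of the rows of $N$ with $v(F)\le\ell_i$. Therefore $(\Delta_iT_i)^2\le Cn^{\ell_i}\Delta^\top G\Delta$ for each $i$. Divide by $n^{\ell_i}$ and sum over $i$ and over the worlds. Jensen's inequality then gives
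$$
G_m\succeq cm\operatorname{diag}(n^{\alpha_i}\bar t_i^{\,2}),\qquad \bar t_i=\frac1m\sum_st_i(X^s).
$$

It remains to bound $\bar t_i$ below. The measure $Q\propto e^{-T_i}P_\beta$ is $C$-tame. Under $Q$, each atom is true with probability at least $c$ given any other atoms, so $\mathbb E_Qt_i\ge c^D$. Lemma 2 with $W=T_i$ shows that $\bar t_i\ge c^D/2$, except with probability $\exp(-c^Dmn^{r_i}/2)$.

(b) For $v(F)\le\bar\ell$, put $Y_{Fi}=\sum_{J\in\mathcal J_F}\partial_Jt_i$. Let $\bar Y$ be the average of this matrix over the worlds, and let $\tilde\Delta_i=n^{r_i}\Delta_i$. Cauchy–Schwarz and Jensen's inequality give
$$
\Delta^\top G_m\Delta\ge mn^{-\bar\ell}\,|\bar Y\tilde\Delta|^2 . \tag{5.1}
$$
Under the uniform measure $P_0$, we have $\mathbb E_0Y_{Fi}=2^{|F|}A_{Fi}$. This matrix does not depend on $n$, and it has full column rank.

Each $Y_{Fi}$ is the average over groundings of a bounded function of the atoms on which $\varphi_i$ depends. As in (3.2), $n^{r_i}Y_{Fi}$ is $C$-tame. Take $W=\pm Bn^{r_i}(Y_{Fi}-\mathbb E_0Y_{Fi})$ and $Q\propto e^{-W}P_\beta$. All conditional probabilities under $Q$ are within $C'B$ of $1/2$, where $C'$ does not depend on $B$. By the chain rule, $|\mathbb E_QY_{Fi}-\mathbb E_0Y_{Fi}|\le C''B$, again with $C''$ independent of $B$.

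Lemma 2 with $t=B^2mn^{r_i}$ now gives $|\bar Y_{Fi}-\mathbb E_0Y_{Fi}|\le(C''+1)B$, except with probability $2e^{-B^2mn}$. If $B$ is small and this holds for all $F$ and $i$, the least singular value of $\bar Y$ is bounded below. Then (5.1) proves the claim. ∎

### 5.3 Directions that are hard to identify

**Proposition 7.** *Consider arbitrary formulas and fix $i$. There is $\gamma\in\mathbb R^k$, independent of $n$, with $\gamma_i=1$ and with $\ell_j\ge\ell_i$ whenever $\gamma_j\ne0$, that has the following property. If $0<\tau\le cn^{r_j}$ for all $j$ with $\gamma_j\ne0$, then $\beta=(\tau\gamma_jn^{-r_j})_j$ lies in $\Theta$ and*
$$
\operatorname{KL}(P_0\,\|\,P_\beta)\le C\tau^2n^{-\ell_i}.
$$

*Proof.* By minimality of $\ell_i$, there is $\gamma$ with $\gamma_i=1$ and $(A\gamma)_F=0$ for all $v(F)<\ell_i$. On these rows, every column $j$ with $\gamma_j\ne0$ is in the span of the others, so $\ell_j\ge\ell_i$. Clearly $\beta\in\Theta$ if $c$ is small. By (3.1),
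$$
\operatorname{KL}(P_0\,\|\,P_\beta)=\log\mathbb E_0\exp\Big(\tau\sum_{v(F)\ge\ell_i}(A\gamma)_F\,s_F\Big).
$$
If $(A\gamma)_F\ne0$, then $A_{Fj}\gamma_j\ne0$ for some $j$. For this $j$ we have $r(F)\ge r_j$, so $\tau\le cn^{r(F)}$. Apply Hölder's inequality to the finitely many patterns, and Lemma B.1 to each factor. ∎

## 6 Consistency and optimal convergence rate of estimators

### 6.1 Concentration

**Theorem 8.** *Let $\beta\in\Theta$ and $\Delta=\hat\beta-\beta$.*

*(a) For arbitrary formulas and every $B$, there is a random variable $Z\ge0$ with $\mathbb EZ\le C$ such that, with probability at least $1-(mn)^{-\bar r}$,*
$$
\Delta^\top G_m\Delta\le C\big(Z+\log(mn)\,|\Delta|^2\big).
$$

*(b) Suppose the model is coercive with exponents $(a_i)$. There is $C_1$ such that, if $mn^{\min_ia_i}\ge C_1\log(mn)$, then*
$$
\sup_{\beta\in\Theta}\ \mathbb E_\beta\sum_imn^{a_i}(\hat\beta_i-\beta_i)^2\le C .
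$$

*Proof.* (a) Fix a unit vector $x$ and $c_0\in(0,1]$, and put $W=x^\top(\Gamma-c_0G)x$. By Lemma A.2, the measure $Q\propto e^{-W}P_\beta$ is $K$-tame for a constant $K$ that depends on neither $x$ nor $c_0$. We may therefore take $c_0=\min\{1,c_K\}$, with $c_K$ from Proposition 4. Applied to $h=\langle x,T\rangle$, that proposition gives $\mathbb E_QW\ge0$. By Lemma 2,
$$
\mathbb P\big(x^\top(\Gamma_m-c_0G_m)x\le-t\big)\le e^{-t}.
$$
By (3.2), the matrix $\Gamma_m-c_0G_m$ has norm at most $L=Cmn^{\bar r}$. Take a union bound over a $1/L$-net of the unit sphere, which has at most $(3L)^k$ points. With probability at least $1-(mn)^{-\bar r}$,
$$
\Gamma_m\succeq c_0G_m-C\log(mn)\,I. \tag{6.1}
$$

Let $S=-\nabla\mathcal E(\beta)=\sum_{s,e}\xi_e(X^s)z_e(X^s)$, $V=G_m+I$ and $Z=S^\top V^{-1}S$. Lemma A.3 gives $\mathbb EZ\le C$. The log-odds are bounded on $\Theta$, so $\nabla^2\mathcal E\succeq c\Gamma_m$ there. Since $\mathcal E(\hat\beta)\le\mathcal E(\beta)$,
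$$
c\,\Delta^\top\Gamma_m\Delta\le\langle S,\Delta\rangle\le(Z\,\Delta^\top V\Delta)^{1/2}.
$$
On the event (6.1), it follows that
$$
\Delta^\top V\Delta\le C(Z\,\Delta^\top V\Delta)^{1/2}+C\log(mn)|\Delta|^2 .
$$
Young's inequality gives (a).

(b) Intersect the event in (a) with the event $G_m\succeq cm\Lambda$. If $C_1$ is large, the term $\log(mn)|\Delta|^2$ is absorbed into the left side, and $m\Delta^\top\Lambda\Delta\le CZ$. The complementary event has probability at most $(mn)^{-\bar r}+Ce^{-cmn}$. On it we use $m\Delta^\top\Lambda\Delta\le Cmn^{\bar r}$. ∎

### 6.2 Consistency

We will use the following form of Le Cam's two-point argument. If $m\operatorname{KL}(P_0\|P_\beta)\le1/8$, then Pinsker's inequality bounds the total variation distance between the two sample laws by $1/4$. No estimator can then have error less than $|\beta_i|/2$ in coordinate $i$ with probability at least $3/4$ under both laws. Hence
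$$
\varepsilon(m,n)\ge\varepsilon_i(m,n)\ge|\beta_i|/2. \tag{6.2}
$$

**Theorem 9 (Learning from one world).** *For conjunctions and every $B$, we have $\varepsilon(1,n)\to0$ if and only if $\ell_i<2r_i$ for all $i$. In that case $\hat\beta$ is uniformly consistent. The condition is also necessary for arbitrary formulas.*

*Proof.* If $\alpha\ge1$, apply Theorems 6(a) and 8(b). Otherwise choose $i$ with $\alpha_i=\alpha\le0$, and take $\gamma$ from Proposition 7. Whenever $\gamma_j\ne0$,
$$
2r_j=\alpha_j+\ell_j\ge\alpha_i+\ell_i=2r_i. \tag{6.3}
$$
Thus $\tau=\eta n^{r_i}$ is admissible for a small constant $\eta$. It gives $\beta_i=\eta$ and $\operatorname{KL}(P_0\|P_\beta)\le C\eta^2n^\alpha\le1/8$. Apply (6.2). ∎

If all $r_i$ are equal, the alternative $\beta=\eta\gamma$ does not depend on $n$. Even pointwise consistency is then impossible when the condition fails.

### 6.3 Rate of convergence

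**Theorem 10 (Minimax rates).**

*(a) For conjunctions, every $B>0$ and every $m\ge1$,*
$$
\varepsilon(m,n)\asymp\min\{1,(mn^\alpha)^{-1/2}\}. \tag{6.4}
$$
*Moreover, there is $C_2$ such that, if $mn^\alpha\ge C_2$, then for every $i$,*
$$
\varepsilon_i(m,n)\asymp(mn^{\alpha_i})^{-1/2}. \tag{6.5}
$$
*The estimator $\hat\beta$ attains these rates whenever $mn^\alpha\ge C_1\log(mn)$.*

*(b) The lower bounds in (a) hold for arbitrary formulas.*

*(c) For arbitrary formulas, (6.4) holds if $B\le B_0$ and some formula with the smallest $r_i$ has the largest level. The latter condition is automatic when all $r_i$ are equal.*

*Proof.* **Lower bounds.** For (6.4), choose $i$ with $\alpha_i=\alpha$. Apply Proposition 7 with
$$
\tau=\eta n^{r_i}\min\{1,(mn^\alpha)^{-1/2}\}.
$$
This choice is admissible by (6.3), which uses only the minimality of $\alpha_i$. It gives $m\operatorname{KL}\le C\eta^2$, so (6.2) applies for small $\eta$.

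For (6.5), let $i$ be arbitrary and take $\tau=\eta(n^{\ell_i}/m)^{1/2}$. If $\gamma_j\ne0$ and $mn^\alpha\ge1$, then
$$
\tau n^{-r_j}\le\eta(mn^{\alpha_j})^{-1/2}\le\eta .
$$
So $\tau$ is admissible, $m\operatorname{KL}\le C\eta^2$, and $\beta_i=\eta(mn^{\alpha_i})^{-1/2}$. Again (6.2) applies. This proves (b).

**Upper bounds.** In both (a) and (c), Theorem 6 gives coercivity with $\min_ia_i=\alpha$. In (a) we also have $a_i=\alpha_i$. Fix a large constant integer $p$, and distinguish three cases.

*Case 1: $m\ge p$.* We use a minimum distance estimator (Yatracos, 1985). Form $p$ disjoint groups of $q=\lfloor m/p\rfloor$ worlds, and sum $T$ within each group. This gives $p$ independent vectors in $\mathbb R^k$, with common law $\nu_\beta$ and empirical measure $\hat\nu$. Let $d$ denote the largest discrepancy between two measures on a half-space, and let $\tilde\beta$ minimize $d(\nu_\theta,\hat\nu)$ over $\theta\in\Theta$.

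Half-spaces have VC dimension $k+1$. Hence $\mathbb E\,d(\nu_\beta,\hat\nu)\le C\sqrt{k/p}$ with an absolute constant (Devroye and Lugosi, 2001, Chapters 3–4). For large $p$, we have $d(\nu_\beta,\hat\nu)\le1/4$ with probability at least $3/4$. On this event, $d(\nu_\beta,\nu_{\tilde\beta})\le1/2$.

The log-likelihood ratio of a group is affine in its sum of $T$. Therefore $d(\nu_\beta,\nu_\theta)=\operatorname{TV}(P_\beta^{\otimes q},P_\theta^{\otimes q})$. Corollary 5 gives
$$
\sum_in^{a_i}(\tilde\beta_i-\beta_i)^2\le C/q\le C'/m.
$$
Together with the boundedness of $\Theta$, this proves the upper bounds.

*Case 2: $m<p$ and $\alpha\ge1$.* For large $n$ the hypothesis of Theorem 8(b) holds. Markov's inequality gives the upper bounds.

*Case 3: $m<p$ and $\alpha\le0$.* Here $mn^\alpha<p$, so a constant estimator attains (6.4). Taking $C_2=p$ excludes this case from (6.5).

The assertion about $\hat\beta$ is Theorem 8(b). ∎

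## 7 Applications

### 7.1 The number of weights that one world determines

Suppose all relations have arity $r$. Then $\alpha>0$ exactly when the rows of $A$ with $v(F)\le2r-1$ have full column rank. By Theorem 9, a model that is learnable from one world has at most as many weights as there are patterns on at most $2r-1$ objects. Using these patterns themselves as conjunctions attains the bound.

| Data | Largest learnable number of weights |
|---|---|
| one unary relation | 1 |
| undirected graph | 3 |
| directed graph | 15 |
| 3-uniform hypergraph | 33 |

The last entry counts the nonempty 3-uniform hypergraphs on five vertices up to isomorphism. Complementing each edge identifies them with the nonempty graphs on five vertices.

### 7.2 A hierarchy of sample complexities

Take one symmetric relation $R$ of arity $r$ and the conjunctions
$$
\varphi_j=\bigwedge_{l=1}^jR(x_1,\dots,x_{r-1},y_l),\qquad j=1,\dots,k.
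$$
For $r=1$ this is a mixed Curie–Weiss model, and for $r=2$ it is the star model for graphs. The sub-pattern with $h$ atoms has $r-1+h$ objects, and it occurs $\binom jh$ times in $\varphi_j$. The vector $\gamma_j=(-1)^{k-j}\binom kj$ has no zero entry and is annihilated by the rows $h<k$. The full matrix is invertible. Hence all levels equal $r-1+k$, and
$$
\alpha=r+1-k.
$$
One large world suffices exactly when $k\le r$. For $k>r$ and small $\varepsilon$, the number of worlds needed for error $\varepsilon$ is of order $n^{k-r-1}/\varepsilon^2$.

### 7.3 Mixed arities

Let $S$ be unary (smoking) and $R$ binary (friendship). Consider the conjunctions
$$
S(x),\qquad R(x,y),\qquad S(x)\wedge R(x,y)\wedge S(y).
$$
The only row of $N$ on one object is $(1,0,2)$, and all three levels equal $2$. The exponents are $(0,2,0)$. Once $m$ exceeds a constant, the friendship weight has rate $1/(n\sqrt m)$. The other two weights have rate $1/\sqrt m$, however large the population is.

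Now replace the third formula by the implication $S(x)\wedge R(x,y)\Rightarrow S(y)$. Its coefficient on the one-object pattern is zero, so its level is $2=\bar\ell$. One world is insufficient for every $B$, and Theorem 10(c) gives the sharp rate $m^{-1/2}$ for $B\le B_0$.

## 8 Conclusion and further directions

For conjunctive Markov logic networks in the scaling (1.1), the arities and a finite matrix of pattern counts determine the sample complexity of weight learning. The result holds on every box $[-B,B]^k$, including boxes that contain phase transitions.

Several questions are not settled here. Our lower bounds are attained near $\beta=0$, and local rates elsewhere may be faster. For formulas with arbitrary negations and large $B$, we prove the data-dependent bound of Theorem 8(a) and the lower bounds, but not a matching rate. We also do not know whether pseudolikelihood is optimal in the window $1\ll mn^\alpha\ll\log n$, where we used a minimum distance estimator.

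## Appendix A. Learning theory: technical tools

**Lemma A.1.** *Consider a $K$-tame measure, or a product of $m$ such measures. Let $g_e$ be functions with values in a Euclidean space, such that $g_e$ does not depend on $X_e$. Then*
$$
\mathbb E\Big|\sum_e\xi_eg_e\Big|^2\le C_K\,\mathbb E\Big[\sum_e|g_e|^2+\sum_{e,f}|\partial_fg_e|^2\Big].
$$
*For a product, the indices run over the atoms of all worlds.*

*Proof.* Set $b_{ef}=0$ for atoms of different worlds. The diagonal terms are at most $\mathbb E|g_e|^2$. For $e\ne f$, identity (3.3) and the product rule give
$$
\mathbb E[\xi_e\xi_f\langle g_e,g_f\rangle]
=\mathbb E[\xi_f\langle w_eg_e,\partial_eg_f\rangle]-\mathbb E[w_e(\partial_e\pi_f)\langle g_e,g_f^{(e)}\rangle].
$$
The function $\partial_eg_f$ does not depend on $X_f$. By (3.3) again, the first term on the right equals $\mathbb E[w_f\langle\partial_f(w_eg_e),\partial_eg_f\rangle]$. We also have
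$$
|\partial_f(w_eg_e)|\le|\partial_fg_e|+Kb_{ef}|g_e|,\qquad |g_f^{(e)}|\le|g_f|+|\partial_eg_f|.
$$
The off-diagonal term is therefore at most
$$
\mathbb E\Big[|\partial_fg_e||\partial_eg_f|+Kb_{ef}|g_e|\big(|g_f|+2|\partial_eg_f|\big)\Big].
$$
Sum over $e\ne f$, using $2xy\le x^2+y^2$, $b_{ef}=b_{fe}\le1$, and $\sum_fb_{ef}\le C$ from (3.2). ∎

**Lemma A.2.** *For every unit vector $x$, the functions $x^\top\Gamma x$ and $x^\top Gx$ are $C$-tame.*

*Proof.* Both functions are sums of $h_J^2$ over nonempty sets $J$, where $h_J=\langle x,z_J\rangle$ and $|h_J|\le Cb_J$. A derivative in an atom of $J$ vanishes, and so does $h_J$ when $|J|>D$. We omit such terms below. By the product rule and (3.2),
$$
\sum_J|\partial_eh_J^2|\le C\sum_Jb_{J\cup e}\le C,\qquad
\sum_J|\partial_e\partial_fh_J^2|\le C\sum_J\big(b_{J\cup\{e,f\}}+b_{J\cup e}\,b_{J\cup f}\big).
$$
The terms $b_{J\cup\{e,f\}}$ sum to at most $Cb_{ef}$.

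For the remaining terms, suppose that $J$ has $d$ objects outside $e$ and $f$. There are $O(n^d)$ such sets. Both $J\cup e$ and $J\cup f$ contain all objects of $J$, so
$$
v(J\cup e)+v(J\cup f)\ge v(\{e,f\})+d+v(J).
$$
Assume that $e$ has the smaller arity. Then $r(J\cup e)\le r(\{e,f\})$ and $r(J\cup f)\le r(J)\le v(J)$. Hence $b_{J\cup e}b_{J\cup f}\le n^{-d}b_{ef}$. These terms also sum to at most $Cb_{ef}$. ∎

**Lemma A.3.** *Under $P_\beta^{\otimes m}$, the score $S=\sum_e\xi_ez_e$ and the matrix $V=G_m+I$ satisfy $\mathbb E[S^\top V^{-1}S]\le C$. Here $e$ runs over the atoms of all worlds.*

*Proof.* Let $M$ be the matrix with one row $z_J^\top$ for each world and each nonempty $J$, followed by the $k\times k$ identity. Then $M^\top M=V$, and $\Pi=MV^{-1}M^\top$ is an orthogonal projection of rank $k$. Let $\iota_e$ be the coordinate vector of the row $J=\{e\}$, and put $g_e=\Pi\iota_e=MV^{-1}z_e$. Then
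$$
S^\top V^{-1}S=\Big|\sum_e\xi_eg_e\Big|^2,\qquad \sum_e|g_e|^2\le k .
$$

Fix $e$, and use primes for values after flipping $X_e$. Write $M'-M=\pm N_e$, where $N_e=\partial_eM$. The nonzero rows of $N_e$ are vectors $z_{J\cup e}^\top$, in the positions $J\not\ni e$ of the same world. In particular $N_e^\top\iota_e=0$. Each of these rows occurs in both $M$ and $M'$. Thus $|N_ex|\le\min\{|Mx|,|M'x|\}$, which implies $V\preceq4V'$.

Each nonzero row of $M$ is copied into at most $D$ of the matrices $N_e$. So $\delta_e=\|N_eV^{-1/2}\|_{\mathrm F}$ satisfies $\sum_e\delta_e^2\le Dk$. Since $(I-\Pi)M=0$ and $(I-\Pi')M'=0$,
$$
\Pi'-\Pi=\Pi'(I-\Pi)-(I-\Pi')\Pi
=\pm\Big[M'V'^{-1}N_e^\top(I-\Pi)+(I-\Pi')N_eV^{-1}M^\top\Big].
$$
Moreover $\|M'V'^{-1}N_e^\top\|_{\mathrm F}\le2\delta_e$ and $\|N_eV^{-1}M^\top\|_{\mathrm F}\le\delta_e$. Using also $N_e^\top\iota_e=0$ and $M^\top\iota_e=M^\top g_e$, we obtain
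$$
\|\partial_e\Pi\|_{\mathrm F}\le3\delta_e,\qquad |\partial_eg_e|\le3\delta_e|g_e|.
$$

Let $\tilde g_e=g_e|_{X_e=0}$. The second bound and Cauchy–Schwarz give
$$
\Big|\sum_e\xi_e(g_e-\tilde g_e)\Big|\le3k\sqrt D .
$$
Because $1-\pi_e\ge c$, every nonnegative $h$ satisfies $\mathbb E[h|_{X_e=0}]\le C\,\mathbb Eh$. Lemma A.1 therefore yields
$$
\mathbb E\Big|\sum_e\xi_e\tilde g_e\Big|^2\le C\,\mathbb E\Big[\sum_e|g_e|^2+\sum_f\|\partial_f\Pi\|_{\mathrm F}^2\Big]\le C(k+9Dk).\qquad∎
$$

## Appendix B. Exponential moments of pattern statistics

**Lemma B.1.** *For every pattern $F$ there are $c_F,C_F>0$ such that, for $|\lambda|\le c_Fn^{r(F)}$,*
$$
\log\mathbb E_0e^{\lambda s_F}\le C_F\lambda^2n^{-v(F)} .
$$

*Proof.* We first recall a standard bound (see Hsu, Kakade and Zhang, 2012). Let $\sigma$ be a vector of independent signs, $L$ a linear map, and $g$ a standard Gaussian vector. If $\theta\ge0$ and $\theta\|L\|_{\mathrm{op}}^2\le1/4$, then
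$$
\mathbb Ee^{\theta|L\sigma|^2}=\mathbb Ee^{\sqrt{2\theta}\langle g,L\sigma\rangle}\le\mathbb Ee^{\theta|L^*g|^2}\le e^{2\theta\|L\|_{\mathrm F}^2}. \tag{B.1}
$$

Represent $F$ by atoms $f_1,\dots,f_h$ on $[v]$, and write $r=r(F)$ and $q=\lfloor n/v\rfloor$. Choose disjoint blocks $I_1,\dots,I_v\subset[n]$ of size $q$. Let $s$ be the average of $\prod_j\chi_{f_j(x)}$ over $x\in I_1\times\dots\times I_v$. The average of $s$ over all choices of blocks is $s_F$. By Jensen's inequality, it suffices to treat $s$ for fixed blocks. Since the blocks are disjoint, different $f_j$ use disjoint, and hence independent, families of signs.

Let $V_j$ be the set of objects in $f_1,\dots,f_j$, with $V_0=\emptyset$, and let $d_j=|V_j\setminus V_{j-1}|$. Let $\phi_j(x_{V_j})$ be the average of $\prod_{l>j}\chi_{f_l(x)}$ over the coordinates outside $V_j$. Let $Y_j$ be the average of $\phi_j^2$. Then $\phi_0=s$, $|\phi_j|\le1$, $Y_h=1$, and
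$$
\phi_{j-1}(x)=\operatorname*{avg}_{y}\ \chi_{f_j(x,y)}\,\phi_j(x,y),
$$
where $y$ ranges over the coordinates in $V_j\setminus V_{j-1}$.

Condition on the families $l>j$. Then $\phi_{j-1}$ is a linear image $L\sigma$ of the $j$-th family. We equip the target space with the mean-square norm. For fixed $x$, distinct $y$ give distinct signs, so $\|L\|_{\mathrm F}^2=q^{-d_j}Y_j$. The $j$-th family has at least $q^r$ members, each used equally often. Jensen's inequality and $|\phi_j|\le1$ therefore give $\|L\|_{\mathrm{op}}^2\le q^{-r}$. By (B.1),
$$
\mathbb Ee^{\theta Y_{j-1}}\le\mathbb Ee^{2\theta q^{-d_j}Y_j}\qquad(0\le\theta\le q^r/4). \tag{B.2}
$$

For the first family, $\cosh t\le e^{t^2/2}$ gives $\mathbb Ee^{\lambda s}\le\mathbb Ee^{\theta_1Y_1}$ with $\theta_1=\lambda^2q^{-d_1}/2$. Since $d_1\ge r$, a small enough $c_F$ ensures $2^h\theta_1\le q^r/4$. We may then apply (B.2) for $j=2,\dots,h$. As $\sum_jd_j=v$, this yields
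$$
\mathbb Ee^{\lambda s}\le\exp(2^{h-2}\lambda^2q^{-v}).
$$
Finally $q\ge n/(2v)$, which proves the lemma. ∎
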